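# Exact Convergence Rates of Inexact Augmented Lagrangians for Feasible and Infeasible Separable Convex QCQP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine how fast the augmented Lagrangian algorithm SMALSE-M approaches the solution of the nearest feasible problem. The cost is a strictly convex quadratic, the equalities are linear, and the inequalities are separable convex quadratics that can be satisfied strictly when the equalities are ignored. If the nearest feasible problem has no Lagrange multiplier, then the error of every run has the exact order $k^{-1/(2^{p+1}-1)}$, where $p$ counts facial reduction steps. If it has a multiplier, then the convergence is R-linear or the error is $O(k^{-1-1/\kappa})$, where $\kappa$ is the infeasibility gap times a curvature. The latter order is attained by exact iterations from an open set of initial multipliers. For infeasible problems we assume that the inner tolerances decrease sufficiently fast. It follows that infeasibility can spoil the rate when a multiplier exists, but can only preserve or improve it when none does.*

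**Keywords**

Augmented Lagrangians, constraint qualification, facial reduction, infeasible problems, rate of convergence, SMALSE-M.

## 1. Introduction

We consider the problem

$$\min f(x)=\tfrac12x^TAx-b^Tx\quad\text{s.t.}\quad x\in\Omega_S,\quad Bx=c,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ is arbitrary, and

$$\Omega_S=\{x: h_i(x)\le0,\ i=1,\dots,s\}.$$

The $h_i$ are convex polynomials of degree at most two. They depend on disjoint blocks of variables, and each takes a negative value somewhere. Nothing is assumed about the intersection of $\Omega_S$ with $\{Bx=c\}$.

Let $d$ be the element of least norm in $B\Omega_S-c$. It exists because a feasible convex QCQP problem that is bounded below has a solution [13]. The *nearest feasible problem* is

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega_S,\quad Bx=c+d.\tag{2}$$

We denote its solution by $\hat x$. A *multiplier* is a vector $\lambda$ such that $\hat x$ minimizes $f(x)+\lambda^TBx$ on $\Omega_S$.

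SMALSE-M is an augmented Lagrangian algorithm with a constant penalty and adaptive precision control [8], [9]. Dostál and Beremlijski [6] studied the convergence of its iterates to $\hat x$ without a constraint qualification. Their two examples are a disc tangent to a line and a disc that misses the line. Shifting the line in the second example produces the geometry of the first. This suggests a question: *which does the algorithm solve faster, an infeasible problem or its nearest feasible problem?*

The available results do not decide it. For polyhedral constraints, linear convergence was proved by Chiche and Gilbert [3], who admit infeasible problems, and for a semimonotonic algorithm in [7]. General infeasible convex problems were treated by Dai and Zhang [4] and by Andrews, Carpentier, and Taylor [1]. The latter prove convergence of the iterates and the bound $\|Bx^k-c-d\|=O(k^{-1/2})$. Closest to our Theorem 1, Lu, Su, and Tan [12] obtain the primal order $k^{-1/(2q-1)}$ for exact iterations on a feasible model with a homogeneous contact of degree $q$. Their analysis includes the order $k^{-1/3}$ for a tangent disc. For alternating projections, upper bounds in terms of the singularity degree appear in [10], and exact rates for certain nontransversal intersections in [15].

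Our goal is to find the rate for *every* problem of the form Eq. (1). If no multiplier exists, then all runs have the exact order $k^{-1}$, or all have the order $k^{-1/3}$, or $k^{-1/7}$, and so on (Theorem 1). If a multiplier exists, then infeasibility can replace linear convergence by a power law, and every real exponent greater than one occurs (Theorem 2 and Example 2). Corollary 1 answers the question. For feasible problems, the precision control of SMALSE-M suffices. For infeasible problems, we also prescribe a decay of the tolerances, which we do not claim to be the weakest possible.

We use the proximal point interpretation of the method [16], facial reduction [2], and the Hölder error bound argument of Wang and Pang [18] and Sturm [17]. To these we add two-sided estimates of the inequality multipliers, a sharp dual error bound along the ray on which $\lambda^k$ escapes, and the almost monotonicity of the residuals of SMALSE-M.

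## 2. KKT Conditions, Depth, and Curvature

We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$. Unless stated otherwise, the constants may depend on the data and on the run, and asymptotic estimates of sequences are meant for large $k$. We often use Hoffman's lemma [11]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining linear system, and the constant depends only on the matrix.

After a translation, **we assume that $\hat x=0$**, so that $c=-d$ and $b=-\nabla f(\hat x)$. Write

$$h_i(x)=h_i(0)+a_i^Tx+\tfrac12x^TQ_ix,\qquad \mathcal A=\{i:h_i(0)=0\}.$$

The vectors $a_i$, $i\in\mathcal A$, are nonzero and have disjoint supports. Since $0$ minimizes $\|Bx-c\|$ on $\Omega_S$, there are unique $\alpha_i\ge0$, vanishing outside $\mathcal A$, such that

$$B^Td+\sum\alpha_ia_i=0.\tag{3}$$

Put $J=\{i:\alpha_i>0\}$ and $Q=\sum\alpha_iQ_i$. For $x\in\Omega_S$,

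$$d^TBx=\tfrac12x^TQx-\sum\alpha_ih_i(x)\ge\tfrac12x^TQx.\tag{4}$$

We measure the excess infeasibility of such $x$ by

$$R(x)=\big(\|Bx-c\|^2-\|d\|^2\big)^{1/2}=\big(\|Bx\|^2+2d^TBx\big)^{1/2}.$$

The dual gap of Eq. (2) is

$$\phi(\lambda)=\max_{x\in\Omega_S}\big(-f(x)-\lambda^TBx\big).\tag{5}$$

The maximizer $x(\lambda)$ is Lipschitz continuous in $\lambda$. The function $\phi$ is convex, its gradient is $-Bx(\lambda)$, and by Eq. (4) it is nonincreasing in the direction $d$. The KKT conditions for $x=x(\lambda)$ read

$$Hx-b+B^T\lambda+\sum\mu_ia_i=0,\qquad \mu_i\ge0,\qquad\mu_ih_i(x)=0,\tag{6}$$

where $H=A+\sum\mu_iQ_i$. Multiplying by $x$, we get

$$\phi(\lambda)=\tfrac12x^THx-\sum\mu_ih_i(0)\ge\tfrac12x^THx.\tag{7}$$

**Depth.** For $I\subseteq\mathcal A$, let

$$\begin{aligned}K(I)&=\{z:\ Bz=0;\ \ a_i^Tz\le0\ (i\in\mathcal A);\ \ a_i^Tz=0,\ Q_iz=0\ (i\in I)\},\\ T(I)&=\{i\in\mathcal A:\ a_i^Tz=0\text{ for all }z\in K(I)\}.\end{aligned}\tag{8}$$

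The map $T$ is monotone, and $I\subseteq T(I)$. Set $I_{-1}=\emptyset$, $I_0=J$, $I_{l+1}=T(I_l)$ for $l\ge0$, and $K_l=K(I_l)$. The *depth* of Eq. (1) is

$$p=\min\{l\ge0:\ b^Tz\le0\text{ for all }z\in K_l\}.$$

For each $l\ge0$, the definition of $T$ allows us to fix $z_l\in K_l$ with $a_i^Tz_l<0$ for all $i\in\mathcal A\setminus I_{l+1}$. Suppose that $I_{l+1}=I_l$, $z\in K_l$, and $\tau>0$. Then small positive multiples of $z+\tau z_l$ are feasible for Eq. (2), so $b^T(z+\tau z_l)\le0$. Hence $p\le s$.

By Farkas' lemma, a multiplier exists if and only if $b^Tz\le0$ on $K_{-1}$, and then $p=0$. By Eq. (3), $J\subseteq T(\emptyset)$, so $K_0=\{z\in K_{-1}:Qz=0\}$.

**Curvature.** For the rest of this section, suppose that a multiplier exists. Let

$$\begin{aligned}\mathcal C&=\{z:\ a_i^Tz=0\ (i\in J),\ \ a_i^Tz\le0\ (i\in\mathcal A\setminus J)\},\\ \Lambda&=\Big\{\pi:\ b-B^T\pi=\sum_{i\in\mathcal A}\hat\mu_i(\pi)a_i\text{ with }\hat\mu_i(\pi)\ge0\text{ for }i\notin J\Big\}.\end{aligned}$$

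The polyhedron $\Lambda$ is nonempty. It consists of those $\pi$ for which $\pi+td$ is a multiplier for all large $t$, and the threshold for $t$ is uniform on bounded subsets of $\Lambda$.

For $w\in B\mathcal C$, let $Z(w)$ be the solution set of the linear program $\max\{b^Tz:z\in\mathcal C,\ Bz=w\}$. Its dual is $\min\{w^T\pi:\pi\in\Lambda\}$. Put $\mathcal C(\pi)=\{z\in\mathcal C:\hat\mu_i(\pi)a_i^Tz=0,\ i\in\mathcal A\}$. Linear programming duality gives

$$\pi\text{ minimizes }w^T(\cdot)\text{ on }\Lambda\iff w\in B\mathcal C(\pi),\tag{9}$$

and in this case $Z(w)=\{z\in\mathcal C(\pi):Bz=w\}$. Thus the finitely many cones $-B\mathcal C(\pi)$ are the normal cones of $\Lambda$.

Let $z(w)$ be the minimizer of $z^TQz$ on $Z(w)$ that has the least norm. This map is positively homogeneous and continuous. Indeed, Hoffman's lemma makes $Z$ continuous in the Hausdorff distance on each closed cone $B\mathcal C(\pi)$. So $Q^{1/2}z(w)$, the least norm point of $Q^{1/2}Z(w)$, is continuous there. By Hoffman's lemma again, so are the set of minimizers and its least norm point. We define

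$$\kappa=\max\{z(w)^TQz(w):\ w\in B\mathcal C,\ \|w\|\le1\}.\tag{10}$$

Notice that $\kappa=0$ if $d=0$ or if all $h_i$ are affine.

**Remark 1.** Let $\Omega_S$ be a product of balls of radii $\xi_i$, with $Q_i$ the identity on the $i$-th block, and let all $\alpha_i$ be positive. Let $P_i$ project onto the tangent space of the $i$-th sphere at $\hat x$, and let $B_i$ be the $i$-th block of columns of $B$. Then $\alpha_i=\|B_i^Td\|/\xi_i$ and $z(w)^TQz(w)=w^TG^+w$, where $G=\sum B_iP_iB_i^T/\alpha_i$. The matrix $\|d\|G$ is the Hessian of the support function of $B\Omega_S$ at $-d/\|d\|$. Hence, if $G\ne0$,

$$\kappa=\|d\|/\xi,$$

where $\xi$ is the least positive principal radius of curvature of $B\Omega_S$ at its point nearest to $c$.

## 3. SMALSE-M

Let $L(x,\lambda)=f(x)+\lambda^T(Bx-c)+\frac\varrho2\|Bx-c\|^2$. The projected gradient $g^P(x,\lambda)$ is the least norm element of $\nabla_xL(x,\lambda)+N_{\Omega_S}(x)$, where $N_{\Omega_S}$ denotes the normal cone.

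**Algorithm 1** (SMALSE-M). Choose $\lambda^0$, $\varrho>0$, $M_0>0$, $0<\beta<1$, and a bounded sequence $\eta_k>0$. For $k=0,1,\dots$:

1. Find $x^k\in\Omega_S$ such that $e^k=g^P(x^k,\lambda^k)$ and $r^k=Bx^k-c$ satisfy $\|e^k\|\le\min\{M_k\|r^k\|,\eta_k\}$.
2. Set $\lambda^{k+1}=\lambda^k+\varrho r^k$.
3. If $k>0$, $M_{k-1}=M_k$, and $L(x^k,\lambda^k)<L(x^{k-1},\lambda^{k-1})+\frac\varrho2\|r^k\|^2$, set $M_{k+1}=\beta M_k$. Otherwise set $M_{k+1}=M_k$.

A run is *exact* if all $e^k$ vanish. Let $\lambda_{\min}$ be the least eigenvalue of $A$, and put

$$t_k=k\varrho,\qquad\nu^k=\lambda^k-t_kd,\qquad\varepsilon_k=\|e^k\|^2/(2\lambda_{\min}),$$

$$y^k=x(\lambda^k),\qquad\phi_k=\phi(\lambda^k),\qquad R_k=R(y^k).$$

Thus $\nu^{k+1}=\nu^k+\varrho Bx^k$. The functions $L(\cdot,\lambda^k)$ and $f+(\lambda^{k+1})^TB(\cdot)$ have the same gradient at $x^k$. By strong convexity, $x^k$ minimizes each of them on $\Omega_S$ up to $\varepsilon_k$, and

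$$\|x^k-y^{k+1}\|\le\|e^k\|/\lambda_{\min}.\tag{11}$$

The first lemma adapts standard proximal point estimates (cf. [1]).

**Lemma 1.** *For all $\nu\in\mathbb R^m$ and $j<k$,*

$$\|\nu^{k+1}-\nu\|^2+2\varrho\phi_{k+1}\le\|\nu^k-\nu\|^2+2\varrho\phi(\nu+t_{k+1}d)+2\varrho\varepsilon_k,\tag{12}$$

$$\phi_k+\tfrac\varrho2(k-j)R_k^2\le\phi_j+C(k-j)\sum_{l=j}^{k-1}\varepsilon_l.\tag{13}$$

*Proof:* We have $\|\nu^{k+1}-\nu\|^2-\|\nu^k-\nu\|^2\le2\varrho(\nu^{k+1}-\nu)^TBx^k$. The inner product is the difference of

$$f(x^k)+(\lambda^{k+1})^TBx^k\le\varepsilon_k-\phi_{k+1}\quad\text{and}\quad f(x^k)+(\nu+t_{k+1}d)^TBx^k\ge-\phi(\nu+t_{k+1}d).$$

This proves Eq. (12).

Next put $s^k=d+By^k$ and $v^k=B(x^k-y^{k+1})$. Then $\lambda^{k+1}-\lambda^k=\varrho(s^{k+1}+v^k)$ and $\|v^k\|^2\lesssim\varepsilon_k$. Monotonicity of $\nabla\phi$ gives $(s^{k+1}-s^k)^T(s^{k+1}+v^k)\le0$, whence $R_{k+1}^2\le R_k^2+\|v^k\|^2$. Convexity gives

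$$\phi_k-\phi_{k+1}\ge\varrho(By^{k+1})^T(s^{k+1}+v^k)\ge\tfrac\varrho2\big(R_{k+1}^2-\|v^k\|^2\big).$$

Summation yields Eq. (13). □

For feasible problems we impose no decay on $\eta_k$, and Eq. (13) is too weak. The next result replaces it. Its use of the compactness of the sphere is reminiscent of the theory of self-contracted curves [5].

**Proposition 1.** *Let $d=0$ and $\ell_k=-L(x^k,\lambda^k)$. Then*

$$\phi_{k+1}-\varepsilon_k\le\ell_k-\tfrac\varrho2\|r^k\|^2\le\phi_{k+1},\tag{14}$$

*and there is $k_0$ such that the following statements hold.*

*(i) $\ell_{k-1}-\ell_k\ge\frac\varrho2\|r^k\|^2$ and $\ell_k\ge0$ for $k\ge k_0$. In particular, $\sum\|r^k\|^2$ and $\sum\varepsilon_k$ are finite.*

*(ii) $\|r^k\|\le C\|r^i\|$ for $k_0\le i\le k$, where $C$ depends only on $m$ and $\chi=M_0^2/(2\varrho\lambda_{\min})$.*

*Proof:* The middle term of Eq. (14) equals $-f(x^k)-(\lambda^{k+1})^TBx^k$, which gives both bounds.

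(i) By Eq. (5), $\ell_{k+1}+\frac\varrho2\|r^{k+1}\|^2\le\phi_{k+1}$. If $M_k^2\le\varrho\lambda_{\min}$, then $\phi_{k+1}\le\ell_k$ by Eq. (14). So, as is known [6], $M_k$ is reduced only finitely often, and the asserted decrease holds afterwards. Since $\ell_k\ge-\varepsilon_k$ is bounded below, $\sum\|r^k\|^2<\infty$. Thus $\varepsilon_k$ is summable and $\lim\ell_k\ge0$.

(ii) Put $\sigma_l=\|r^l\|$. For $k_0\le i<j$, let $\Delta_{ij}=(\ell_i-\ell_j)/\varrho$ and $v_{ij}=\sum_{i\le l<j}r^l$. We use (i), the inequality $L(x^j,\lambda^j)\le L(x^i,\lambda^j)+\varepsilon_j$, and the same inequality with $i,j$ exchanged, to get

$$\Delta_{ij}\ge\tfrac12\sum_{i<l\le j}\sigma_l^2,\qquad v_{ij}^Tr^j-\chi\sigma_i^2\le\Delta_{ij}\le v_{ij}^Tr^i+\chi\sigma_j^2.\tag{15}$$

We first bound the growth in one step. If $\sigma_i=0$, then letting $j\to\infty$ shows that all later residuals vanish. Otherwise, take the first $j>i$ with $\sigma_j\le2\sigma_i$. By Eq. (15),

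$$\sum_{i<l<j}\big(\tfrac12\sigma_l^2-\sigma_i\sigma_l\big)\le(1+4\chi)\sigma_i^2.$$

All terms of the sum are positive, so $\sigma_{i+1}\le\Gamma\sigma_i$ with $\Gamma=1+\sqrt{3+8\chi}$.

Now fix $k$ with $\sigma_k>0$, and let $\omega=1/(2\sqrt{1+\chi})$. Call $i\in[k_0,k)$ a *record* if $\sigma_l>\sigma_i$ for $i<l\le k$. Consider two records $i<i'$ with $112\sigma_i\le\sigma_{i'}\le\omega\sigma_k$. Take the first $j>k$ with $\sigma_j\le\sigma_{i'}$, and write $\Delta=\Delta_{ij}$, $v=v_{ij}$.

Since $\Delta\ge\sigma_k^2/2$, both $\chi\sigma_i^2$ and $\chi\sigma_j^2$ are at most $\Delta/2$. Moreover, $\sigma_l\ge\sigma_i$ on $[i,j)$ and $\sigma_l\ge\sigma_{i'}$ on $[i',j)$. Hence

$$v^Tr^i\ge\Delta/2,\qquad\sigma_i\|v\|\le\sum_{i\le l<j}\sigma_l^2\le4\Delta,$$

$$v^Tr^{i'}\le\Delta_{ii'}+\chi\sigma_i^2+\sum_{i'\le l<j}\sigma_l^2\le\tfrac72\Delta\le7\sigma_i\|v\|.$$

So the cosine between $v$ and $r^i$ is at least $1/8$, while that between $v$ and $r^{i'}$ is at most $1/16$. The unit vectors $r^i/\sigma_i$ and $r^{i'}/\sigma_{i'}$ are therefore at least $1/16$ apart.

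Finally, fix $i_0\in[k_0,k)$. For each threshold $\tau=(112\Gamma)^q\sigma_{i_0}\le\omega\sigma_k$, $q=0,1,\dots$, take the last $i<k$ with $\sigma_i\le\tau$. It is a record, and $\sigma_i>\tau/\Gamma$. The preceding argument applies to any two of these records. Their number is thus bounded by the maximal size $P$ of a $1/16$-separated subset of the unit sphere of $\mathbb R^m$. It follows that $\omega\sigma_k\le(112\Gamma)^P\sigma_{i_0}$. □

## 4. Estimates of the Multipliers

The results of this section concern the problem alone. We start with an error bound of the type found in [17] and [18].

**Lemma 2.** *On bounded subsets of $\Omega_S$, $\operatorname{dist}(x,K_l)\lesssim R(x)^{2^{-l}}$ for $0\le l\le p$.*

*Proof:* We have $\|Bx\|\le R(x)$. For $i\in\mathcal A$, we have $a_i^Tx\le-\frac12x^TQ_ix\le0$, so $\|Q_ix\|^2\lesssim|a_i^Tx|$. For $i\in J$, Eq. (3) gives $\alpha_i|a_i^Tx|\le d^TBx\le R(x)^2/2$. Hoffman's lemma proves the case $l=0$. For $i\in I_{l+1}$, we have $|a_i^Tx|\lesssim\operatorname{dist}(x,K_l)$, and Hoffman's lemma gives the induction step. □

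**Lemma 3.** *Let $t$ be large.*

*(i) There is $\nu_t$ with $\phi(\nu_t+td)+\|\nu_t\|^2/(2t)\lesssim t^{-1/(2^{p+1}-1)}$.*

*(ii) If $p=0$, then there are $\nu_*$ and $E\ge0$, independent of $t$, such that for all $\nu$*

$$\phi(\nu_*+td)\le E/t\le\phi(\nu+td)+C(1+\|\nu\|)/t^2.$$

*Proof:* (i) Let $x$ minimize $f+\frac t2R^2$ on $\Omega_S$. It lies in the bounded set $\{f\le0\}$. With $\nu_t=tBx$, we have $x=x(\nu_t+td)$, and the quantity to be estimated equals $-f(x)-\frac t2R(x)^2$. By Lem. 2,

$$-f(x)\le b^Tx\le\|b\|\operatorname{dist}(x,K_p)\le CR(x)^{2^{-p}}.$$

It remains to maximize $CR^{2^{-p}}-\frac t2R^2$ over $R\ge0$.

(ii) On $K_{-1}$ we have $b^Tz\lesssim\operatorname{dist}(z,K_0)\lesssim\|Qz\|$. So $\frac12z^TQz-b^Tz$ is bounded below on this polyhedral cone and has a minimizer $z$ there. The KKT conditions provide $\nu_*$ and $\zeta_i\ge0$ with

$$b-B^T\nu_*=Qz+\sum_{i\in\mathcal A}\zeta_ia_i,\qquad b^Tz=z^TQz=:2E.$$

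For $x\in\Omega_S$, Eq. (4) gives $-f(x)-(\nu_*+td)^TBx\le z^TQx-\frac t2x^TQx\le E/t$.

For the second inequality, start from $z/t$. In each block with $i\in\mathcal A$ and $a_i^Tz=0$, move by $O(t^{-2})$ along $a_i$ to make $h_i$ vanish. These blocks include $J$, and the resulting point $x$ lies in $\Omega_S$. It satisfies $Bx=O(t^{-2})$ and $-f(x)=2E/t+O(t^{-2})$. By Eq. (4), $d^TBx=E/t^2+O(t^{-3})$. Substitute $x$ into Eq. (5). □

The next lemma permits us to avoid the square root that Eq. (7) would lose in passing from the dual gap to the primal error.

**Lemma 4.** *Let $\lambda=\nu+td$, and let $x=x(\lambda)$ be sufficiently close to $0$. With $\mu$ from Eq. (6), put $W_l=1+\sum_{i\notin I_l}\mu_i$. Then:*

*(i) $W_{-1}\lesssim1+\|\lambda\|$, $W_0\lesssim1+\|\nu\|$, and $W_{l+1}\lesssim1+(W_l\,\phi(\lambda))^{1/2}$ for $0\le l<p$.*

*(ii) If no multiplier exists, then $W_{p-1}\|x\|\gtrsim1$.*

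*(iii) $\|x\|\lesssim W_p\big(R(x)^{2^{-p}}+\|x\|^2\big)$.*

*Proof:* For small $x$, we have $\mu_i=0$ outside $\mathcal A$ and $\|a_i+Q_ix\|\ge\|a_i\|/2$ for $i\in\mathcal A$. The first two bounds follow by reading Eq. (6) block by block, because the $i$-th block of $B^Td$ vanishes for $i\notin J$.

Multiplying Eq. (6) by any $z\in K_l$ gives

$$b^Tz+\sum_{i\notin I_l}\mu_i|a_i^Tz|=x^TH_lz,\qquad H_l=A+\sum_{i\notin I_l}\mu_iQ_i.\tag{16}$$

The choice $z=z_l$ yields $W_{l+1}\lesssim1+\sum_{i\notin I_l}\mu_i\|Q_ix\|$. The Cauchy–Schwarz inequality and Eq. (7) complete (i).

For (ii), use Eq. (16) with a fixed $z\in K_{p-1}$ such that $b^Tz>0$.

For (iii), let $z$ be the point nearest to $x$ in the cone $\{z\in K_p:a_i^Tz=0\text{ whenever }\mu_i>0\}$. There are finitely many such cones, and $\mu_i>0$ implies $|a_i^Tx|\lesssim\|x\|^2$. By Hoffman's lemma and Lem. 2, $\|x-z\|\lesssim R(x)^{2^{-p}}+\|x\|^2$. The left side of Eq. (16) is now $b^Tz\le0$, so

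$$\lambda_{\min}\|x\|^2\le x^TH_p(x-z)\lesssim W_p\|x\|\|x-z\|.\qquad\square$$

When a multiplier exists, we need an estimate with the correct leading constant.

**Lemma 5.** *Suppose that a multiplier exists. Let $\nu$ and $\pi\in\Lambda$ range over bounded sets, let $t$ be large, and let $x=x(\nu+td)$ be sufficiently close to $0$. With $\bar\mu_i=\hat\mu_i(\pi)+t\alpha_i$,*

$$B^T(\pi-\nu)=Hx+\sum_{i\in\mathcal A}(\mu_i-\bar\mu_i)a_i,\tag{17}$$

$$\|x\|+\|Hx\|+\sum_{i\in\mathcal A}|\mu_i-\bar\mu_i|\lesssim\|\pi-\nu\|.\tag{18}$$

*In particular, $H=tQ+O(1)$. If $\pi$ is the projection of $\nu$ onto $\Lambda$, $D=\|\pi-\nu\|>0$, and $u=(\pi-\nu)/D$, then*

$$u^TBx\ge\frac{D+2\vartheta(u)}{\kappa t+C},\qquad\text{where}\quad\vartheta(u)=-\sum\mu_ia_i^Tz(u)\ge0.\tag{19}$$

*Proof:* Equation (17) follows from Eq. (3), Eq. (6), and the definition of $\Lambda$. For large $t$, we have $\bar\mu_i\ge0$ and $x(\pi+td)=0$, so $\|x\|\lesssim\|\pi-\nu\|$. The $i$-th block of Eq. (17) then gives

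$$\|\mu_iQ_ix+(\mu_i-\bar\mu_i)a_i\|\lesssim\|\pi-\nu\|.$$

Suppose that $\mu_i>0$, and let $P$ project onto $a_i^\perp$. Since $h_i(x)=0$, we have $\|x-Px\|\lesssim\|x\|\|Q_ix\|$. The matrices $Q_iP$ and $PQ_iP$ have the same kernel, so

$$\|Q_ix\|\lesssim\|PQ_ix\|+\|x\|\|Q_ix\|.$$

For small $x$ the last term can be absorbed. Hence $\mu_i\|Q_ix\|\lesssim\|\pi-\nu\|$, and Eq. (18) follows.

Now let $\pi$ be the projection of $\nu$. Multiply Eq. (17) by $x$ and use $a_i^Tx=h_i(x)-\frac12x^TQ_ix$ to get

$$Du^TBx=x^TAx+\tfrac12\sum(\mu_i+\bar\mu_i)x^TQ_ix-\sum\bar\mu_ih_i(x)\ge x^TAx+(t-C)x^TQx.$$

By Eq. (9), $u\in B\mathcal C(\pi)$ and $\bar\mu_ia_i^Tz(u)=0$. Multiplying Eq. (17) by $z(u)$ and using the Cauchy–Schwarz inequality twice, we obtain

$$D+\vartheta(u)=x^THz(u)\le t\sqrt{\kappa\,x^TQx}+C\sqrt{x^TAx}\le\Big(\frac{\kappa t^2}{t-C}+C^2\Big)^{1/2}(Du^TBx)^{1/2}.$$

Squaring gives Eq. (19). □

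## 5. Rates of Convergence

**Theorem 1.** *Suppose that Eq. (2) has no multiplier. If $d\ne0$, assume that $\eta_k=O(k^{-3/2})$. Let $p$ be the depth of Eq. (1). Then every run of Alg. 1 satisfies*

$$\|x^k-\hat x\|\asymp\delta_k:=k^{-1/(2^{p+1}-1)}.$$

*If $p\ge1$, then also $\|\lambda^k-k\varrho d\|\asymp(k\delta_k)^{1/2}$. If $d=0$, then $p\ge1$ and $\|Bx^k-c\|\asymp(\delta_k/k)^{1/2}$.*

*Proof:* If $d=0$, then $K_0=K_{-1}$, so $p\ge1$. In all cases $\sum\varepsilon_k<\infty$. Observe that

$$(k\delta_k)^{1/2}=\delta_k^{1-2^p}\ge1,\qquad(\delta_k/k)^{1/2}=\delta_k^{2^p}.$$

*Step 1.* We show that

$$\|\nu^N\|^2+\sum_{N<j\le2N}\phi_j\lesssim N\delta_N.\tag{20}$$

Let $p\ge1$. Sum Eq. (12) with $\nu=\nu_{t_N}$ from Lem. 3(i). Since $\phi$ is nonincreasing along $d$, we get for $N\le k\le2N$

$$\|\nu^k-\nu\|^2+2\varrho\sum_{N<j\le k}\phi_j\le\|\nu^N-\nu\|^2+CN\delta_N,\qquad\|\nu\|^2\lesssim N\delta_N.$$

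Thus $\|\nu^k\|\le\|\nu^N\|+C(N\delta_N)^{1/2}$. As $N\delta_N$ is a positive power of $N$, summation over dyadic $N$ gives $\|\nu^k\|^2\lesssim k\delta_k$. The last display then gives Eq. (20).

Let $p=0$. By Eq. (12) and Lem. 3(ii),

$$\|\nu^{k+1}-\nu_*\|^2\le\|\nu^k-\nu_*\|^2+Ck^{-2}\big(1+\|\nu^{k+1}-\nu_*\|^2\big)+2\varrho\varepsilon_k.$$

So $\nu^k$ is bounded. Summing Eq. (12) with $\phi(\nu_*+t_jd)\le E/t_j$ gives Eq. (20).

*Step 2.* We show that

$$\phi_k+kR_k^2\lesssim\delta_k,\qquad\|e^k\|=o(\delta_k).\tag{21}$$

Take $N=\lfloor k/4\rfloor$. If $d\ne0$, then Eq. (20) provides $j\in(N,2N]$ with $\phi_j\lesssim\delta_k$. Apply Eq. (13), whose last term is $O(1/k)$.

If $d=0$, then Eq. (14), Eq. (20), and $\sum\|r^l\|^2<\infty$ provide $j\in(N,2N]$ with $\ell_{j-1}\lesssim\delta_k$. By Prop. 1,

$$k\|r^{k-1}\|^2\lesssim\sum_{l=j}^{k-1}\|r^l\|^2\lesssim\ell_{j-1}\lesssim\delta_k.$$

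Now Eq. (21) follows from $\phi_k\le\ell_{k-1}+\varepsilon_{k-1}$, from $R_k+\|e^{k-1}\|\lesssim\|r^{k-1}\|$, and from $p\ge1$.

*Step 3.* By Eq. (7) and Eq. (21), $y^k\to0$. So Lem. 4 applies to $\lambda^k=\nu^k+t_kd$. Since $\|\lambda^k\|\lesssim k$, its part (i) and induction give

$$W_l\lesssim\delta_k^{\,1-2^{p-l}},\qquad-1\le l\le p.$$

In particular, $W_{p-1}\lesssim1/\delta_k$ and $W_p\lesssim1$. Parts (ii) and (iii) yield

$$\delta_k\lesssim\|y^k\|\lesssim R_k^{2^{-p}}\lesssim\delta_k.$$

By Eq. (11) and Eq. (21), $\|x^k\|\asymp\delta_k$. If $d=0$, we also get $\|r^{k-1}\|\gtrsim R_k\gtrsim\delta_k^{2^p}$, which matches the bound of Step 2.

Finally, let $p\ge1$. Part (ii) gives $W_{p-1}\gtrsim1/\delta_k$. Whenever $W_{l+1}\to\infty$ and $l\ge0$, part (i) gives $W_l\gtrsim W_{l+1}^2/\delta_k$. Downward induction yields $1+\|\nu^k\|\gtrsim W_0\gtrsim\delta_k^{1-2^p}$. □

We turn to problems with multipliers. Part (i) of the next theorem follows the familiar route from a dual error bound to linear convergence [14] and is included to complete the classification.

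**Theorem 2.** *Suppose that Eq. (2) has a multiplier, and let $\kappa$ be defined by Eq. (10).*

*(i) If $d=0$, then in every run $x^k$ converges to $\hat x$ and $\lambda^k$ to a multiplier, both R-linearly. If $d\ne0$, $\kappa=0$, and $\eta_k\to0$ R-linearly, then $x^k\to\hat x$ R-linearly.*

*(ii) If $\kappa>0$ and $\eta_k=O(k^{-3/2-1/\kappa})$, then every run satisfies $\|x^k-\hat x\|=O(k^{-1-1/\kappa})$.*

*(iii) If $\kappa>0$, then there is a nonempty open set of vectors $\lambda^0$ for which the exact run satisfies $\|x^k-\hat x\|\asymp k^{-1-1/\kappa}$.*

*Proof:* In all cases $\sum\varepsilon_k<\infty$. Equation (12) with a fixed $\nu\in\Lambda$ shows that $\nu^k$ is bounded and $\sum\phi_k<\infty$. Thus $y^k\to0$, and Lem. 5 applies for large $k$. We write $\vartheta_k$ for its function $\vartheta$ at $y^k$.

Let $\pi^k$ be the projection of $\nu^k$ onto $\Lambda$, $D_k=\|\pi^k-\nu^k\|$, and $u^k=(\pi^k-\nu^k)/D_k$. If $D_k=0$, put $u^k=0$. Convexity of the distance gives $D_{k-1}\ge D_k+\varrho(u^k)^TBx^{k-1}$. By Eq. (11) and Eq. (19),

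$$D_{k-1}-D_k\ge\frac{\varrho\,\big(D_k+2\vartheta_k(u^k)\big)}{\kappa t_k+C}-C\|e^{k-1}\|.\tag{22}$$

Also, Eq. (12) with $\nu=\pi^N$ gives, for large $N$,

$$\sum_{j>N}\phi_j\lesssim D_N^2+\sum_{j\ge N}\varepsilon_j.\tag{23}$$

(i) Let $d=0$. By convexity and Eq. (19),

$$\phi_k\le D_k\|By^k\|\lesssim\|By^k\|^2\lesssim\|r^{k-1}\|^2.$$

Proposition 1 then gives $0\le\ell_k\lesssim\|r^k\|^2\lesssim\ell_{k-1}-\ell_k$. So $\ell_k$, $r^k$, and $\phi_k$ tend to zero R-linearly. The claim follows from Eq. (7), Eq. (11), and the update of $\lambda^k$.

If $d\ne0$ and $\kappa=0$, then $D_k\to0$ R-linearly by Eq. (22), and $\|y^k\|\lesssim D_k$ by Eq. (18).

(ii) Put $\gamma=1/\kappa$. The coefficient $\varrho/(\kappa t_k+C)$ in Eq. (22) is at least $\gamma/k-C/k^2$, and $\sum k^\gamma\eta_k<\infty$. Hence $D_k\lesssim k^{-\gamma}$.

With $N=\lfloor k/4\rfloor$, Eq. (23) provides $j\in(N,2N]$ such that $\phi_j\lesssim k^{-1-2\gamma}$. Then Eq. (13) gives $R_k\lesssim k^{-1-\gamma}$. Since $p=0$ and $W_0\lesssim1$, Lem. 4(iii) yields $\|y^k\|\lesssim R_k$. It remains to use Eq. (11).

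(iii) *Step 1: a slowest direction.* Let the unit vector $u_*$ attain the maximum in Eq. (10), and put $z_*=z(u_*)$. The relative interiors of the normal cones of a polyhedron cover their union. So we can choose $\pi_*\in\Lambda$ with $u_*$ in the relative interior of $B\mathcal C(\pi_*)$.

On that cone, the function

$$q(w)=z(w)^TQz(w)=\min\{z^TQz:\ z\in\mathcal C(\pi_*),\ Bz=w\}$$

is convex. For $z\in\mathcal C(\pi_*)$ and small $\tau>0$,

$$(z_*+\tau z)^TQ(z_*+\tau z)\ge q(u_*+\tau Bz)\ge2\kappa-q(u_*-\tau Bz)\ge2\kappa-\kappa\|u_*-\tau Bz\|^2.$$

Comparing the first order terms, we get

$$u_*^TBz\le\gamma\,z_*^TQz,\qquad z\in\mathcal C(\pi_*).\tag{24}$$

*Step 2: two recursions.* Exact iterations do not depend on the iteration counter, so we may number them from a large index $N$. Put $\sigma=N^{-1/2}$ and start from any $\lambda^N=\nu^N+t_Nd$ with

$$\|\nu^N-(\pi_*-\sigma u_*)\|<\sigma^2.$$

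Until the last paragraph of the proof, the constants are independent of $N$ and of this choice. By Eq. (12), $\|\nu^k-\pi_*\|\le2\sigma$ for $k\ge N$. So $\|y^k\|\lesssim\sigma$, and Lem. 5 applies from the start. By Eq. (22), $D_k$ is nonincreasing.

Put $S_k=u_*^T(\pi_*-\nu^k)$. By Eq. (9),

$$S_k\le D_k\,u_*^Tu^k\le D_k,\qquad\text{and}\qquad\sigma-\sigma^2\le S_N\le D_N\le\sigma+\sigma^2.$$

By Eq. (18) with $\pi=\pi_*$, the constraints with $i\in J$ or $\hat\mu_i(\pi_*)>0$ have $\mu_i>0$, so they are active at $y^k$. Hoffman's lemma gives $\operatorname{dist}(y^k,\mathcal C(\pi_*))\lesssim\|y^k\|^2$. Multiplying Eq. (17) for $\pi_*$ by $z_*$ gives

$$S_k+\vartheta_k(u_*)=z_*^THy^k=t_kz_*^TQy^k+O(\|y^k\|).$$

Let $E_k=D_k/k^2+\|y^k\|/k+\|y^k\|^2$. Since $S_{k-1}-S_k=\varrho u_*^TBy^k$, Eq. (24) and Eq. (22) yield, for $k>N$ and large $N$,

$$S_{k-1}-S_k\le\frac\gamma k\big(S_k+\vartheta_k(u_*)\big)+CE_k,\tag{25}$$

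$$D_{k-1}-D_k\ge\frac\gamma k\big(D_k+\tfrac{15}8\vartheta_k(u^k)\big)-CE_k.\tag{26}$$

By Eq. (18) with $\pi=\pi^k$, we have $\|y^k\|+\|Hy^k\|\lesssim D_k$. So Eq. (25) also implies

$$S_{k-1}-S_k\le C\sigma D_k.\tag{27}$$

*Step 3: the error terms.* Let $\Pi_k=\prod_{N<j\le k}(1+\gamma/j)\asymp(k/N)^\gamma$. Equation (22) gives $D_k\lesssim\sigma/\Pi_k$. By Eq. (7) and Eq. (23), $\sum_{k>j}\|y^k\|^2\lesssim D_j^2$ for $j\ge N$. The Cauchy–Schwarz inequality then yields

$$\sum_{j<k\le2j}\Pi_kE_k\lesssim\sigma j^{-1/2}+\sigma^2/\Pi_j.$$

Summing over $j=N,2N,4N,\dots$, we get $\sum_{k>N}\Pi_kE_k\lesssim\sigma^2$. By Eq. (26), it follows that $\Pi_kD_k\le\sigma+C\sigma^2$.

*Step 4: the run stays near the slowest direction.* Let $V_k=3S_k-2D_k$, so that $V_k\le S_k\le D_k$. Let $C_1$ be five times the larger of the constants in Eq. (25) and Eq. (26). We prove by induction that

$$\Pi_kV_k\ge V_N-C_1\sum_{N<j\le k}\Pi_jE_j\ge\sigma-C\sigma^2.\tag{28}$$

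The second inequality follows from Step 3, and the first is trivial for $k=N$.

Suppose that Eq. (28) holds for $k-1$. Then $S_{k-1}\ge(1-C\sigma)D_{k-1}>0$. By Eq. (27), $S_k\ge(1-C\sigma)D_{k-1}>0$, and hence $u_*^Tu^k\ge1-C\sigma$. For large $N$, the continuity of $z(\cdot)$ implies

$$-a_i^Tz(u^k)\ge-\tfrac45a_i^Tz_*,\qquad i\in\mathcal A.$$

(When $a_i^Tz_*=0$, this holds because $z(u^k)\in\mathcal C$.) Therefore $\vartheta_k(u^k)\ge\frac45\vartheta_k(u_*)$. Subtracting twice Eq. (26) from three times Eq. (25), we obtain

$$V_{k-1}\le(1+\gamma/k)V_k+C_1E_k.$$

Multiplication by $\Pi_{k-1}$ completes the induction.

Now fix $N$. By Eq. (28), $D_k\gtrsim k^{-\gamma}$. By Eq. (19), $\|Bx^{k-1}\|=\|By^k\|\gtrsim k^{-1-\gamma}$. The matching upper bound is (ii). □

We can now compare problems that have the same nearest feasible problem. Fix a feasible problem with the right-hand side $c_0$. Let $\mathcal N$ be the polyhedral cone of all $d$ that satisfy Eq. (3) with some $\alpha_i\ge0$, $i\in\mathcal A$. The right-hand sides that lead to this nearest feasible problem are exactly $c=c_0-d$, $d\in\mathcal N$.

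**Corollary 1.** *Let the tolerances satisfy the assumptions of Theorems 1 and 2.*

*(i) Suppose that the feasible problem has no multiplier and has the depth $p_0$. For every $d\in\mathcal N$, the depth is $p_0$ or $p_0-1$. For $d$ in the relative interior of $\mathcal N$, it is $p_0-1$. For such $d$, the number of outer iterations after which the error stays below $\epsilon$ drops from the exact order $\epsilon^{-(2^{p_0+1}-1)}$ to the exact order $\epsilon^{-(2^{p_0}-1)}$.*

*(ii) Suppose that the feasible problem has a multiplier. Then it is solved R-linearly. If $d\in\mathcal N$ gives $\kappa>0$, then for $c=c_0-\tau d$, $\tau>0$, the sharp order over all runs is $k^{-1-1/(\tau\kappa)}$.*

*Proof:* (i) From $\emptyset\subseteq J\subseteq T(\emptyset)$ we get $T^l(\emptyset)\subseteq I_l\subseteq T^{l+1}(\emptyset)$. So $p_0-1\le p\le p_0$, and $p=p_0-1$ if $J=T(\emptyset)$. By Farkas' lemma, $i\in T(\emptyset)$ if and only if $\alpha_i>0$ for some $d\in\mathcal N$. Each $\alpha_i$ is a nonnegative linear function on $\mathcal N$, so $J=T(\emptyset)$ on its relative interior. Apply Theorem 1.

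(ii) Scaling $d$ by $\tau$ scales $Q$ by $\tau$ and changes neither $\mathcal C$ nor $z(\cdot)$. Apply Theorem 2. □

## 6. Examples

The orders below are consequences of the theorems, under their assumptions on $\eta_k$. In each example, $g\ge0$ is the gap $\|d\|$.

**Example 1.** Minimize $\frac12\|x\|^2-x_1-x_2$ subject to

$$(x_1-1-g)^2+x_2^2\le1,\qquad x_1=0.$$

The cases $g=0$ and $g=9$ are the two examples of [6]. Here $\hat x=(g,0)$ and $K_{-1}=\{z:z_1=0\}$, and there is no multiplier. For $g=0$ we have $p=1$, so the error has the order $k^{-1/3}$ and $|\lambda^k|\asymp k^{1/3}$. For every $g>0$ we have $p=0$, and the error has the order $k^{-1}$. The infeasible example is solved faster.

**Example 2.** Add the equality $x_2=0$ to Example 1. This changes neither $\hat x$ nor the feasible set of Eq. (2), but now $K_{-1}=\{0\}$ and a multiplier exists. For $g=0$ the convergence is linear. For $g>0$, Remark 1 gives $\kappa=g$, so the sharp order is $k^{-1-1/g}$. For $g=9$ it is $k^{-10/9}$, however large the constant penalty $\varrho$ is.

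**Example 3.** Let $x=(u_1,v_1,\dots,u_s,v_s)$. Minimize $\frac12\|x\|^2-v_s$ subject to

$$(u_i-1)^2+v_i^2\le1\quad(i\le s),\qquad u_1=-g,\qquad u_{i+1}=v_i\quad(i<s).$$

The only feasible point of Eq. (2) is $0$. For $0\le l<s$, we have $T(\{1,\dots,l\})=\{1,\dots,l+1\}$, and $v_s$ is unrestricted on $K(\{1,\dots,l\})$. So there is no multiplier. If $g=0$, then $p=s$. If $g>0$, then $J=\{1\}$ and $p=s-1$.

Thus every order in Theorem 1 occurs, even with $A=I$ and the singular values of $B$ in $\{1,\sqrt2\}$. For five discs, the order is $k^{-1/63}$ when $g=0$ and $k^{-1/31}$ when $g>0$.
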